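\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\sr}{\mathsf r}
\newcommand{\Cov}{\textsc{Cov}}
\newcommand{\Ridge}{\textsc{Ridge}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Deletions in Deterministic Sketches\\ for Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequent Directions approximates a $d\times d$ covariance matrix, and through it a
ridge regression solution, deterministically in $O(d/\eps)$ space, but only if rows
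are never deleted. We determine what deletions cost. Up to factors polylogarithmic
in $d$, the deterministic one-pass space complexity becomes $d\min\{d,1/\eps^2\}$ for
covariance sketching, and $d\min\{d,\tau^2/\eps^2\}$ for ridge regression with
effective dimension $\tau$. The lower bounds hold for every deterministic algorithm,
linear or not, on streams of polynomial length that only delete rows they have
inserted. A second pass removes the penalty: we give a deterministic two-pass linear
sketch with the error guarantee and the space of Frequent Directions, up to constants.
\end{abstract}

\section{\uppercase{Introduction}}

Ridge regression fits a linear model to data points $(a_i,b_i)\in\R^d\times\R$.
Let $A$ have rows $a_i$, and let $K=A^\top A$ be its covariance matrix.
For a regularization parameter $\gamma>0$ the solution is
\[
x_\gamma=\arg\min_x\left(\|Ax-b\|^2+\gamma\|x\|^2\right)=(K+\gamma I)^{-1}A^\top b .
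\]
A streaming algorithm can maintain $K$ and $A^\top b$ exactly in $O(d^2)$ words.
\citet{SP21} showed that $K$ can be replaced by its Frequent Directions (FD) sketch.
This gives $\|\hat x-x_\gamma\|\le\eps\|x_\gamma\|$ deterministically in
$O(d\tau/\eps)$ words, where $\tau\ge1$ bounds the \emph{effective dimension}
$\tr\big(K(K+\gamma I)^{-1}\big)$.

The saving comes with a restriction that the exact method does not have: the stream
must be insertion-only. Records that expire, or are corrected or withdrawn, cannot be
taken out of an FD sketch. One can sketch insertions and deletions separately, but
then the error scales with everything that ever entered the stream, and not with the
data that remain. We ask whether any deterministic algorithm can avoid this
restriction, and at what cost.

\subsection{Previous Sketches}

FD is due to \citet{Lib13}. \citet{GLPW16} sharpened its analysis and showed that
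$\Omega(d/\eps)$ bits are needed just to describe its answer. \citet{Dic20} used FD as
a preconditioner for ridge regression over several passes. These algorithms only
handle insertions.

Deletions are usually handled with linear sketches. Multiplying $K$ by $O(1/\eps)$
random vectors matches FD with good probability on each fixed input \citep{TYUC17},
but it fails on inputs that depend on those vectors. Low-rank matrix recovery gives
one sketch that works for all inputs \citep{CP11,CCG15}, and this needs $O(d/\eps^2)$
words to reach the error of FD.

The known lower bounds leave this gap open. Applied to diagonal matrices, the bound of
\citet{Gan08} for deterministic frequency estimation gives $\Omega(\min\{d,1/\eps^2\})$,
which is no more than one row. The regression lower bounds of \citet{DKS19} and
\citet{KW22} do not use deletions. If the sketch must be linear in $K$, then
$d/\eps^2$ follows from a width estimate for Schatten classes; see \citet{HPV21}.
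However, an algorithm sees the rows themselves, and it can sum arbitrary nonlinear
features of them. General reductions from algorithms to linear sketches
\citep{Gan08,LNW14,AHLW16,KP20} lead only to such feature sums. They also use streams
at least as long as the number of possible rows, which is exponential in $d$.
\citet{KP20} show that such equivalences can fail on short streams.

\subsection{Our Results}

Consider three requirements: determinism, deletions, and a single pass. We show that
any two can be met in the space of FD, and that meeting all three squares the number
of sketch rows. The table counts words. Each entry is capped at $d^2$, and
$\tilde\Theta$ hides a factor $\ln^8d$.

\begin{center}
\begin{tabular}{lccc}
\hline
 & covariance & ridge regression & rank-$k$ approx.\\
\hline
no deletions (known) & $O(d/\eps)$ & $O(d\tau/\eps)$ & $O(dk/\eps)$\\
randomized (known) & $O(d/\eps)$ & $O(d\tau/\eps)$ & $O(dk/\eps)$\\
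two passes (new) & $O(d/\eps)$ & $O(d\tau/\eps)$ & $O(dk/\eps)$\\
all three (new lower bounds) & $\tilde\Theta(d/\eps^2)$
  & $\tilde\Theta(d\tau^2/\eps^2)$ & $\tilde\Theta(dk/\eps^2)$\\
\hline
\end{tabular}
\end{center}

Theorems \ref{thm:two}, \ref{thm:main} and \ref{thm:pca} give the precise statements
and parameter ranges. The lower bound has two parts. Theorem \ref{thm:transfer}
extracts a small space of features from any deterministic algorithm, using streams of
only $d^{O(1)}$ updates although there are $2^d$ possible rows.
Theorem \ref{thm:spike} hides a heavy direction from any such space.

\section{\uppercase{Frequent Directions}}

Let $A_k$ be a best rank-$k$ approximation of $A$, and write $\tail_k=\|A-A_k\|_F^2$.
We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the
nuclear norm. In $O(\ell d)$ words, FD computes a matrix $\hat K\succeq0$ with
\begin{equation}\label{eq:fd}
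0\preceq K-\hat K\preceq\frac{\tail_k}{\ell-k}\,I\qquad\text{for all }0\le k<\ell .
\end{equation}
The link to regression is Lemma 1 of \citet{SP21}: if $\hat K\succeq0$ and
$\hat x=(\hat K+\gamma I)^{-1}A^\top b$, then
\begin{equation}\label{eq:sp}
\|\hat x-x_\gamma\|\le\gamma^{-1}\|K-\hat K\|\,\|x_\gamma\| .
\end{equation}
Suppose the effective dimension is at most $\tau$, and let $k$ count the eigenvalues
of $K$ above $\gamma$. Then
\begin{equation}\label{eq:tau}
k\le2\tau\qquad\text{and}\qquad\tail_k\le2\tau\gamma ,
\end{equation}
so $\ell=O(\tau/\eps)$ gives relative error $\eps$.

\subsection{Streams with Deletions}

A stream has at most $n$ updates, where $n\ge d$. Each update inserts a pair $(a,b)$
or deletes a pair that is currently present. Entries are integers of magnitude at most
$n$, and a word has $\lceil\log_2n\rceil$ bits. The symbols $A$, $b$ and $K$ refer to
the pairs left at the end.

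A deterministic algorithm with $S$ bits has $2^S$ states. Its next state is any
function of its state and the update, and its output is any function of its final
state. These functions may depend on all parameters of the problem. We study two
problems.
\begin{itemize}
\item $\Cov(\eps)$: output $\hat K$ with $\|K-\hat K\|\le\eps\|A\|_F^2$.
\item $\Ridge(\tau,\eps)$: given $\gamma$ in advance, output $\hat x$ with
$\|\hat x-x_\gamma\|\le\eps\|x_\gamma\|$ whenever the final effective dimension is at
most $\tau$.
\end{itemize}

\section{\uppercase{Algorithms and Analysis}}

Our algorithms maintain $A^\top b$ and some linear functions of $K$ exactly, so a
deletion undoes an insertion. The linear functions are built from a vector $\xi$ of
signs. Suppose $q$ is even, $\xi$ is $2q$-wise independent, and $\Pi$ is an orthogonal
projection of rank $r$. The Hanson--Wright inequality \citep{RV13} bounds the $q$th
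moment of $\xi^\top\Pi\xi-r$, and gives
\begin{equation}\label{eq:hw}
\Pr\big[\,|\xi^\top\Pi\xi-r|>C_1(\sqrt{qr}+q)\,\big]\le e^{-q}
\end{equation}
for an absolute constant $C_1$. Such a vector is generated by a seed of $O(q)$ words.
We show that some seed works for all streams at once, and we fix it. The seed is
included in our space bounds.

\subsection{Using One Pass}

The one-pass upper bound is a standard consequence of low-rank matrix recovery.

\begin{thm}\label{thm:one}
For every $\ell\ge1$, a deterministic one-pass algorithm with $O(\ell d)$ words
outputs $\hat K\succeq0$ with $\|K-\hat K\|_F\le\tail_k/\sqrt\ell$ for all $k\le\ell$.
Hence $\Cov(\eps)$ takes $O(d/\eps^2)$ words, and $\Ridge(\tau,\eps)$ takes
$O(d\tau^2/\eps^2)$ words.
\end{thm}

\begin{proof}
Let $r=144\ell$. If $r>d$, store $K$. Otherwise, by \citet{CP11} there is a map $\Xi$,
made of $O(rd)$ scaled inner products with sign matrices, such that
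$\frac12\|X\|_F^2\le\|\Xi X\|^2\le2\|X\|_F^2$ whenever $X$ has rank at most $r$. Their
proof is a union bound over a net of size $e^{O(rd)}$, so \eqref{eq:hw} with $q=O(rd)$
suffices. Maintain $\Xi K$ and $\tr K$, and output any $\hat K\succeq0$ that has the
same values.

Let $X=\hat K-K$, and split its SVD into consecutive groups $X_1,X_2,\dots$ of $r$
terms. Then $\sum_{j\ge2}\|X_j\|_F\le\|X\|_*/\sqrt r$. Also $\Xi X=0$ gives
$\|X_1\|_F\le2\sum_{j\ge2}\|X_j\|_F$. Thus $\|X\|_F\le\|X\|_*/(4\sqrt\ell)$. Since
$\tr X=0$ and $-X\preceq K$, we have $\|X\|_*\le2(\sqrt k\|X\|_F+\tail_k)$. These two
inequalities give the bound. The last claim uses \eqref{eq:sp} and \eqref{eq:tau}.
\end{proof}

\subsection{Using Two Passes}

With two passes, the first only has to find a small subspace outside of which $K$ is
small. We do this with a matrix analogue of the Count-Min sketch \citep{CM05}.
\citet{OKH11} used a related analogy to recover positive semidefinite matrices of low
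rank. We compress $K$ to many small blocks. The lower eigenvectors of each block
certify directions in which $K$ is small, and together these directions cover all but
$O(\ell)$ dimensions.

Let $s=C_0\ell$ for a large integer constant $C_0$. We may assume $s<d$, since
otherwise we can store $K$. Let $J=\lceil d/\ell\rceil$ and $N=Js\ge C_0d$. Let
$\Phi\in\{\pm1\}^{N\times d}$ be the stack of blocks
$\Phi_1,\dots,\Phi_J\in\{\pm1\}^{s\times d}$.

\begin{algorithm}
\caption{Two-Pass Ridge Regression with Deletions}\label{alg:two}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\ell$, $\gamma$, the seed of $\Phi$
\STATE {\bfseries Pass 1:} maintain $A^\top b$, and $Y_j=\Phi_jK\Phi_j^\top$ for $j=1,\dots,J$
\STATE $Q_j\gets$ projection onto the top $\ell$ eigenvectors of $Y_j$;\quad
       $Q\gets\diag(Q_1,\dots,Q_J)$
\STATE $V\gets$ orthonormal eigenvectors of $\Phi^\top(I-Q)\Phi$ with eigenvalue below $N/4$
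\STATE $\tilde V\gets V$ rounded to multiples of $1/(10d)$
\STATE {\bfseries Pass 2:} maintain $Z=K\tilde V$
\STATE \textbf{return} $\hat K=Z(\tilde V^\top Z)^\dagger Z^\top$ and
       $\hat x=(\hat K+\gamma I)^{-1}A^\top b$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:phi}
Let the entries of $\Phi$ be $24ds$-wise independent. With probability at least
$1-2e^{-d}$:
\begin{itemize}
\item[(a)] $\frac N2I\preceq\Phi^\top\Phi\preceq\frac{3N}2I$;
\item[(b)] for all rank-$\ell$ orthogonal projections $Q_1,\dots,Q_J$, the $s$th
singular value of $\diag(Q_1,\dots,Q_J)\Phi$ is at most $\sqrt N/2$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), apply \eqref{eq:hw} with $r=N$ and $q=4d$ to $\|\Phi z\|^2$, for each $z$ in
a $\frac14$-net of the sphere of size $9^d$. For large $C_0$ the deviation is at most
$N/4$ on the net, and so at most $N/2$ on the sphere.

For (b), write $Q_j=U_jU_j^\top$ with $U_j\in\R^{s\times\ell}$, and let
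$U=\diag(U_1,\dots,U_J)$. It suffices to show $\|U^\top\Phi W\|_F\le\sqrt{Ns}/2$ for
all $W\in\R^{d\times s}$ with orthonormal columns. Take $\frac1{10}$-nets in spectral
norm for $W$ and for each $U_j$. They give at most $21^{ds+Js\ell}\le e^{10ds}$ pairs
$(U,W)$. For each pair, $\|U^\top\Phi W\|_F^2$ has the form in \eqref{eq:hw} with
$r=J\ell s\le2ds$. Taking $q=12ds$ bounds all of these by $C_2ds$, for an absolute
constant $C_2$. By (a), every pair then satisfies
\[
\|U^\top\Phi W\|_F\le\sqrt{C_2ds}+\tfrac2{10}\sqrt s\,\|\Phi\|
\le\big(\sqrt{C_2/C_0}+\tfrac14\big)\sqrt{Ns},
\]
which is enough when $C_0\ge16C_2$.
\end{proof}

\begin{thm}\label{thm:two}
Fix $\Phi$ as in Lemma \ref{lem:phi}. Algorithm \ref{alg:two} uses $O(\ell d)$ words.
On every stream, $V$ has fewer than $s$ columns, and for all $0\le k<\ell$,
\[
\|A-AVV^\top\|^2\le\frac{6\tail_k}{\ell-k},\qquad
0\preceq K-\hat K\preceq\frac{7\tail_k}{\ell-k}\,I .
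\]
Hence in two passes $\Cov(\eps)$ takes $O(d/\eps)$ words, and $\Ridge(\tau,\eps)$
takes $O(d\tau/\eps)$ words.
\end{thm}

\begin{proof}
A unit vector $z$ in the range of $V$ has $\|Q\Phi z\|^2>N/2-N/4$, by
Lemma \ref{lem:phi}(a). By part (b), this range has dimension less than $s$. So the
space is $O(Js^2+ds)=O(\ell d)$.

The squared spectral norm of a stack of blocks is at most the sum of theirs. Also
$\Phi_jA_k^\top$ has rank at most $k$. Therefore
\[
\|(I-Q)\Phi A^\top\|^2\le\sum_j\sigma_{\ell+1}^2(\Phi_jA^\top)
\le\sum_j\frac{\|\Phi_j(A-A_k)^\top\|_F^2}{\ell-k}
\le\frac{3N}2\cdot\frac{\tail_k}{\ell-k}.
\]
The choice of $V$ gives $I-VV^\top\preceq\frac4N\Phi^\top(I-Q)\Phi$, and the first
bound follows.

Let $\Pi$ project onto the range of $A\tilde V$. Then $\hat K=A^\top\Pi A$, so
$z^\top(K-\hat K)z=\|(I-\Pi)Az\|^2$ for all $z$. Put
$z'=z-\tilde V(V^\top\tilde V)^{-1}V^\top z$. Then $V^\top z'=0$ and
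$(I-\Pi)Az=(I-\Pi)Az'$. Since $\|\tilde V-V\|\le\frac1{10}$,
\[
\|z'\|\le\|(I-VV^\top)z\|+\tfrac19\|V^\top z\|\le\sqrt{82/81}\,\|z\| .
\]
Applying the first bound to $z'$ gives the second. The last claim uses \eqref{eq:sp}
and \eqref{eq:tau}.
\end{proof}

\paragraph{Interpretation of bounds.}
Theorem \ref{thm:two} recovers \eqref{eq:fd} up to a constant. For covariance
sketching its space is optimal up to the word size for any number of passes, by the
description bound of \citet{GLPW16}. The subspace $V$ is already known after one pass.
So one pass can cheaply find a subspace that captures the heavy directions. We show
next that it cannot also measure them.

\section{\uppercase{Lower Bounds}}

In this section $d$ is larger than a suitable absolute constant. We take $d=2D$,
leaving one coordinate unused if $d$ is odd. The hard rows come from
$\cU=\{\pm1\}^d$. For a signed measure $\nu$ on $\cU$ and a function $f$, write
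\[
\nu(f)=\sum_a\nu(a)f(a),\qquad K(\nu)=\sum_a\nu(a)aa^\top,\qquad
\|\nu\|_1=\sum_a|\nu(a)| .
\]
For a list $\sr$ of rows, possibly with repetitions, $\|f\|_\sr$ is the root mean
square of $f$ on that list. We use the same notation for vectors indexed by the list.
For a linear space $\cW$ of functions on $\cU$, $\dist(f,\cW)$ is measured in
$\|\cdot\|_\cU$. We call a random signed measure $\nu$ \emph{hidden from} $\cW$ if
always $\|\nu\|_1\le d^2$, and
\begin{equation}\label{eq:hidden}
\E|\nu(f)|\le d\cdot\dist(f,\cW)+d^{-7}\qquad\text{for every }f:\cU\to[-1,1].
\end{equation}

\subsection{From Algorithms to Features}

Let $n\ge d^C$ for a large constant $C$, and put $L=\lfloor n^{1/14}\rfloor$ and
$\Lambda=L^8$. Fix a deterministic one-pass algorithm with $S$ bits, and assume that
$m=\lceil30(S+1)/\log_2n\rceil$ is at most $d^2$. All labels in this subsection are
zero.

We first show that on a short list of rows, the algorithm behaves like a linear sketch
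of dimension $m$. The proof starts from the most-popular-state argument of
\citet{AMS99}.

\begin{lem}\label{lem:query}
Let $s$ be a state, and let $\sr$ be a list of $N\le\sqrt L/5$ rows. There are a state
$s'$ and an orthogonal projection $\Pi(s,\sr)$ on $\R^N$, of rank at most $m$, with
the following property. For every $\kappa\in\ker\Pi(s,\sr)$ with
$\|\kappa\|\le\sqrt L$, there are two sequences of at most $NL^{11}$ insertions that
both lead from $s$ to $s'$, and whose multiplicity vectors $\mu,\mu'\in\mathbb Z^N$
satisfy $\|\mu-\mu'-\Lambda\kappa\|_1\le\Lambda/L$.
\end{lem}

\begin{proof}
We use $L^{10}$ rounds, starting from $s_0=s$. In a round, a vector
$X\in\{0,\dots,L-1\}^N$ stands for inserting the rows of $\sr$ in order, with
multiplicities $X$. Let $s_t$ be the state reached from $s_{t-1}$ by the most vectors,
and let $\mathcal C_t$ be the set of those vectors. Then
$|\mathcal C_t|\ge2^{-S}L^N$. Let $s'$ be the last state.

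Draw $X_t,X_t'$ independently and uniformly from $\mathcal C_t$, and put
$z_t=X_t-X_t'$. Let $\Sigma$ be the average of $\E z_tz_t^\top$ over the rounds. Let
$\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $1$, and let $r$
be its rank.

Some round has $\E\|\Pi z_t\|^2\le r$. So for some $X'$, at least half of the
$X\in\mathcal C_t$ have $\|\Pi(X-X')\|\le\sqrt{2r}$. By choosing a minor of maximum
volume, we get a basis $w_1,\dots,w_r$ of the range of $\Pi$ that has entries in
$[-1,1]$ and equals the identity on some $r$ coordinates. Those $X$ have
$|\langle w_i,X-X'\rangle|\le2N$ for all $i$. Once the other coordinates of $X$ are
fixed, each of these $r$ coordinates has at most $5N$ possible values. Hence
$2^{-S-1}\le(5N/L)^r\le L^{-r/2}$, which gives $r\le m$.

Given $\kappa$, there is $y$ with $\Sigma y=\kappa$ and $\|y\|\le\sqrt L$. Then
$|\langle y,z_t\rangle|\le L^2$. Independently in each round, draw a sign $\chi_t$
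with $\E[\chi_t\mid z_t]=\langle y,z_t\rangle/L^2$. Give $X_t$ to the first sequence
and $X_t'$ to the second if $\chi_t=1$, and swap them otherwise. Both sequences reach
$s'$. The difference $\mu-\mu'=\sum_t\chi_tz_t$ has mean $\Lambda\kappa$ and total
variance at most $NL^{12}$. So some outcome has $\ell_1$ error at most $NL^6\le L^7$.
\end{proof}

We call this step from $s$ to $s'$ a \emph{query} on $\sr$. Its projection may depend
on the state and on the whole list. The next theorem replaces all of these projections
by one space of functions on $\cU$.

\begin{thm}\label{thm:transfer}
There is a space $\cW$ of functions on $\cU$, of dimension at most $m$, with the
following property. Let $\nu$ be hidden from $\cW$. Then for some outcome of $\nu$,
there are two streams of at most $n/2$ updates that end in the same state, and whose
final covariance matrices $\Lambda K_+$ and $\Lambda K_-$ satisfy
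\begin{equation}\label{eq:transfer}
\|K_+-K_--K(\nu)\|\le1/d,\qquad K_++K_-\preceq K(|\nu|)+I/d .
\end{equation}
\end{thm}

\begin{proof}
Let $\eta=d^{-10}$, $N_1=m/\eta^2$ and $N_2=d^{18}$, and let
$\mathbb G=\eta\mathbb Z\cap[-1,1]$. Since $S\le d^2\log_2n$, every list length and
query count below is at most a fixed power of $d\log_2n$. For large $C$ they are all
less than $\sqrt L/5$.

\emph{Step 1: predictors.}
Choose a state $s$, a position $i\le N_1$, and rows $a_j\in\cU$ and values
$y_j\in\mathbb G$ for the other positions $j\le N_1$. These define a function
\[
h(a)=\sum_{j\ne i}\Pi(s,\sr_a)_{ij}\,y_j,\quad\text{clipped to }[-1,1],
\]
where $\sr_a$ is the list with $a$ in position $i$. Let $\cH$ be the set of all such
functions. It depends only on the algorithm, and $\ln|\cH|=O(S+N_1d)$. Put
$J=\lceil\eta^{-5}\ln(2|\cH|)\rceil$.

\emph{Step 2: the space $\cW$.}
By Hoeffding's inequality, there is a list $\sr_0$ of $JN_2$ rows on which the average
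of every product $hh'$, with $h,h'\in\cH$, is within $\eta^2$ of its average on $\cU$.
Our first query is on $\sr_0$, from the initial state. Let $\Pi_0$ be its projection,
and let
\[
\cH_0=\{h\in\cH:\|(I-\Pi_0)h\|_{\sr_0}\le9\eta\}.
\]
Let $\cW$ be the span of $m$ functions in $\cH_0$ that have maximum volume in
$L_2(\cU)$. (If $\cH_0$ spans fewer than $m$ dimensions, take its span.) We claim that
\begin{equation}\label{eq:near}
\dist(h,\cW)\le10(m+1)\eta\qquad\text{for all }h\in\cH_0 .
\end{equation}
Consider $h$ together with the $m$ chosen functions.Their images under $\Pi_0$ are linearly dependent, and we scale the dependence so that
its largest coefficient has magnitude $1$. The same combination of the functions has
norm at most $9(m+1)\eta$ on $\sr_0$, and so at most $10(m+1)\eta$ on $\cU$. Thus one
of the $m+1$ functions is that close to the span of the others. Their volume is then at
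most $10(m+1)\eta$ times the maximum $m$-volume, which proves \eqref{eq:near}.

\emph{Step 3: many copies of $\nu$.}
Draw $\nu$, and then draw $N_2$ independent rows from $|\nu|/\|\nu\|_1$. Give a sampled
row $a$ the weight $\operatorname{sign}(\nu(a))\|\nu\|_1/N_2$, and call this weighted
list $\hat\nu$. (If $\nu=0$, use any rows with weight zero.) We extend our notation to
weighted lists. A variance calculation gives $\E|\hat\nu(h)-\nu(h)|\le d^{-7}$ for
$h\in\cH$. It also shows that, with probability at least $1/2$, both
$\|K(\hat\nu)-K(\nu)\|_F$ and $\|K(|\hat\nu|)-K(|\nu|)\|_F$ are at most $4d^{-6}$.
Condition on this event. By \eqref{eq:hidden} and \eqref{eq:near},
$\E|\hat\nu(h)|=O(d^{-7})$ for $h\in\cH_0$. Since $|\hat\nu(h)|\le d^2$, Hoeffding's
inequality gives outcomes $\hat\nu_1,\dots,\hat\nu_J$ with
\begin{equation}\label{eq:copies}
\frac1J\sum_j|\hat\nu_j(h)|=O(d^{-7})\qquad\text{for all }h\in\cH_0 .
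\end{equation}
Let the \emph{pool} $\mathsf p$ be $\sr_0$ followed by these $J$ lists. It has
$N_0=2JN_2$ positions, and we view each $\hat\nu_j$ as a vector in $\R^{N_0}$.

\emph{Step 4: ruling out unpredictable vectors.}
Call $F\in\mathbb G^{N_0}$ \emph{unpredictable} if $\|F-h\|_{\mathsf p}>4\eta$ for all
$h\in\cH$. Fix such an $F$ and any state $s$. Draw $N_1$ independent uniform positions
of the pool. Let $\sr$ be their rows, let $y$ be their values in $F$, and let
$\Pi=\Pi(s,\sr)$. Conditioning on all draws but the $i$th gives
$\E(y_i-\sum_{j\ne i}\Pi_{ij}y_j)^2\ge16\eta^2$. The omitted diagonal terms satisfy
$\frac1{N_1}\sum_i(\Pi_{ii}y_i)^2\le m/N_1=\eta^2$. Hence
$\E\|(I-\Pi)y\|_\sr^2\ge9\eta^2$. This squared norm is at most $1$, so
$\|(I-\Pi)y\|_\sr>2\eta$ with probability at least $5\eta^2$. In that case we say the
query \emph{refutes} $F$.

There are $(2/\eta+1)^{N_0}$ vectors in $\mathbb G^{N_0}$. By a union bound, some
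sequence of $N_0/\eta^3$ such queries, made after the first query, refutes every
unpredictable $F$. Fix this sequence, and end with one query on the whole pool.

\emph{Step 5: one copy that no consistent vector detects.}
Let $\Pi_t$ be the projection of query $t$, and let $E_t$ restrict a vector in
$\R^{N_0}$ to the positions of that query. Define
\[
\mathcal F=\big\{F\in[-1,1]^{N_0}:\|(I-\Pi_t)E_tF\|\le L^{-1/2}\text{ for all }t\big\}.
\]
Take $F\in\mathcal F$. Its rounding to $\mathbb G$ is never refuted, so
$\|F-h\|_{\mathsf p}\le5\eta$ for some $h\in\cH$. On each half of the pool, this
distance is at most $8\eta$. The constraint from the first query then shows
$h\in\cH_0$. So by \eqref{eq:copies},
\[
\frac1J\sum_j|\langle\hat\nu_j,F\rangle|\le O(d^{-7})+8\eta d^2=O(d^{-7}).
\]
We need a single $j$ that works for all $F$, and for this we use the last projection
$\Pi_*$. Choose $F_1,\dots,F_r\in\mathcal F$, with $r\le m$, whose images under $\Pi_*$
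form a maximum-volume basis of the span of $\Pi_*\mathcal F$. Every $F\in\mathcal F$
has $\Pi_*F=\sum_i\alpha_i\Pi_*F_i$ with $|\alpha_i|\le1$, and hence
$\|F-\sum_i\alpha_iF_i\|\le(m+1)L^{-1/2}$. Some $j$ has
$\sum_i|\langle\hat\nu_j,F_i\rangle|=O(md^{-7})$. For this $j$,
\[
\max_{F\in\mathcal F}\,\langle\hat\nu_j,F\rangle\le d^{-4}.
\]

\emph{Step 6: the two streams.}
By convex duality, this maximum equals the minimum of
$\|e\|_1+L^{-1/2}\sum_t\|\kappa_t\|$ over all decompositions
\[
\hat\nu_j=e+\sum_tE_t^\top\kappa_t,\qquad\kappa_t\in\ker\Pi_t .
\]
So there is a decomposition with $\|e\|_1\le d^{-4}$ and all
$\|\kappa_t\|\le\sqrt L$. Apply Lemma \ref{lem:query} to each $\kappa_t$, and
concatenate the results. We get two sequences of at most $L^{12}$ insertions that end
in the same state. Their multiplicities differ by $\Lambda\hat\nu_j$, up to $\ell_1$
error $2d^{-4}\Lambda$.

Finally, delete from both the multiset of rows they have in common, in the same order.
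The states remain equal. The rows that remain are the positive and negative parts of
the difference. Each row has squared norm $d$, so \eqref{eq:transfer} holds for the
outcome $\nu$ from which $\hat\nu_j$ was sampled.
\end{proof}

\subsection{Hiding a Heavy Direction}

Our aim is a hidden measure that has mass about $\sqrt\ell$ and covariance of norm
about $d$, against any $\ell D$ features. For features linear in $aa^\top$, one can
take a random rank-one matrix and subtract its projection onto the features. For
nonlinear features we must also choose the rows that represent this matrix. The next
lemma makes every feature act linearly, but only on Gaussian inputs. The two lemmas
after it let us write the projection using Gaussian inputs.

Split $a\in\cU$ into halves $(a',a'')$. For a function $f$, let
$\hat f=\E_a[f(a)a'a''^\top]$ with $a$ uniform, so $\|\hat f\|_F\le\|f\|_\cU$. For
$X\in\R^{D\times D}$, let
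$\mathcal S(X)=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. The
first lemma adapts the device behind the logarithmic $K$-convexity bound of
\citet{Pis80}.

\begin{lem}\label{lem:gadget}
There are signed measures $\nu_{x,y}$ on $\cU$, for $x,y\in\R^D$, with
$K(\nu_{x,y})=\mathcal S(xy^\top)$. If $x$ and $y$ are independent standard Gaussian
vectors, then:
\begin{itemize}
\item[(a)] $\E(\nu_{x,y}(f)-x^\top\hat fy)^2\le d^{-22}\|f\|_\cU^2$ for every $f$;
\item[(b)] $\E\|\nu_{x,y}\|_1^2=O(\ln^6d)$;
\item[(c)] for any random unit vector $v$ supported on the first half,
$\E(v^\top K(|\nu_{x,y}|)v)^2=O(d^2)$. This improves to $O(\ln^6d)$ if $v$ is
independent of $x$.
\end{itemize}
\end{lem}

\begin{proof}
Let $q$ be the least odd integer above $\ln d$. Put $\rho=1/(4\sqrt{\ln d})$ and
$\delta=\rho/q$, so $\delta^{-2}=O(\ln^3d)$. Bernstein's inequality gives
$|p'(0)|\le(3/\delta)\max_{[-\rho,\rho]}|p|$ for polynomials $p$ of degree at most
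$3q$. By the Hahn--Banach theorem, a signed measure on $[-\rho,\rho]$ of total
variation at most $3/\delta$ represents $p\mapsto p'(0)$ on these polynomials. Let
$\omega$ be this measure multiplied by $(\delta\,T_q(t/\rho)/t)^2$, where $T_q$ is the
Chebyshev polynomial. The multiplier is an even polynomial of degree $2q-2$. It equals
$1$ at zero, and is at most $\min\{1,\delta^2/t^2\}$ on $[-\rho,\rho]$. Therefore
\[
\int d|\omega|\le3/\delta,\qquad\int t^2\,d|\omega|\le3\delta .
\]
The moments $\omega_j=\int t^jd\omega$ satisfy $\omega_1=1$, and $\omega_j=0$ for all
other $0\le j\le q$. For $j>q$ we have $|\omega_j|\le3q\rho^q\le d^{-11}$.

For $z\in\R^D$, define the signed measure $\pi_z(a')=2^{-D}\prod_i(1+z_ia_i')$. Set
\[
\nu_{x,y}=\iint\pi_{sx}\otimes\pi_{ty}\;d\omega(s)\,d\omega(t).
\]
It integrates the character $\prod_{i\in I}a_i'\prod_{j\in J}a_j''$ to
$\omega_{|I|}\omega_{|J|}\prod_{i\in I}x_i\prod_{j\in J}y_j$. This gives the formula
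for $K(\nu_{x,y})$. The monomials in $(x,y)$ are orthonormal, so Parseval's identity
gives (a).

For $|t|\le\rho$ we have $\|\pi_{tx}\|_1\le\Gamma(x)$, where
$\Gamma(x)=\prod_i\max\{1,\rho|x_i|\}$. Since $\Pr[\rho|x_i|>1]\le2d^{-8}$, we get
$\E\Gamma(x)^4\le2$. Now (b) follows from
$\|\nu_{x,y}\|_1\le9\delta^{-2}\Gamma(x)\Gamma(y)$.

The normalization of $|\pi_z|$ is a product distribution. Its mean $\psi(z)$ has an
$i$th coordinate that is an odd function of $z_i$, of magnitude at most
$\min\{1,|z_i|\}$. Identifying $v$ with its first half, we obtain
\[
v^\top K(|\nu_{x,y}|)v\le\frac3\delta\,\Gamma(x)\Gamma(y)
\int\big(1+\langle\psi(tx),v\rangle^2\big)\,d|\omega|(t).
\]
The integral is at most $3/\delta+3\delta\|x\|^2$. If $v$ is independent of $x$, then
Khintchine's inequality bounds its $L_4$ norm by $O(1/\delta)$. H\"older's inequality
now gives (c).
\end{proof}

We identify $ug^\top$ with $u\otimes g$. For an operator $P$ on $\R^D\otimes\R^D$, the
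partial traces $P_1,P_2$ are defined by $\tr(P_1X)=\tr(P(X\otimes I))$ and
$\tr(P_2X)=\tr(P(I\otimes X))$. The next lemma is a scaling argument in the style of
\citet{For02}.

\begin{lem}\label{lem:scale}
Let $\mathcal L:\R^D\otimes\R^D\to\R^r$ be linear, with $r\le\ell D$. There are
matrices $0\preceq R_1,R_2\preceq I$ and an operator $0\preceq P\preceq I$ such that
\[
\tr R_i\ge3D/4,\qquad\tr P\le\ell D,\qquad P_i\preceq4\ell I,\qquad
\mathcal L(R_1\otimes R_2)(I-P)=0 .
\]
\end{lem}

\begin{proof}
For $\zeta>0$, maximize
\[
4\ell\sum_{i=1,2}(\ln\det W_i-\tr W_i)
-\ln\det\big(\zeta I+\mathcal L(W_1\otimes W_2)\mathcal L^\top\big)
\]
over $W_1,W_2\succ0$. A maximizer exists, because the first term has compact
superlevel sets and the second is bounded above. Let $R_i=W_i^{1/2}$,
$\mathcal M=\mathcal L(R_1\otimes R_2)$ and
$P=\mathcal M^\top(\zeta I+\mathcal M\mathcal M^\top)^{-1}\mathcal M$. Then
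$0\preceq P\preceq I$ and $\tr P\le r$.

Differentiating along $R_i(I+tX)R_i$, for symmetric $X$, gives $4\ell(I-W_i)=P_i$.
Hence $W_i\preceq I$, $P_i\preceq4\ell I$, and $\tr R_i\ge\tr W_i\ge3D/4$. Finally,
$\|\mathcal M(I-P)\|\le\sqrt\zeta/2$. Take a limit point of $(R_1,R_2,P)$ as
$\zeta\to0$.
\end{proof}

Let $T=(T_{ijkl})$ be a tensor with indices in $\{1,\dots,D\}$, and let $T(u,g)$ be the
matrix with $(k,l)$ entry $\sum_{i,j}T_{ijkl}u_ig_j$. For a set $\mathcal I$ of index
positions, let $\|T\|_{[\mathcal I]}$ be the spectral norm of $T$ when those positions
index the rows and the others index the columns. The splitting used below is a form of
what quantum information calls monogamy of entanglement.

\begin{lem}\label{lem:split}
Suppose $\|T\|_{[1]},\dots,\|T\|_{[4]}$ and $\|T\|_{[12]}$ are at most $\sigma$. Let
$u,g,x$ be independent standard Gaussian vectors. There are random $D\times D$ matrices
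$B'=B'(u,x)$ and $B''=B''(g,x)$ such that
\[
T(u,g)=\E\big[x(B'g+B''u)^\top\,\big|\,u,g\big],\qquad
\E\|B'\|^2+\E\|B''\|^2=O(\sigma^2\ln^2d).
\]
\end{lem}

\begin{proof}
Take the SVD $T_{ijkl}=\sum_s\sigma_s(X_s)_{jk}(Y_s)_{il}$. Let $T'$ collect the terms
with $\sigma_s\le\sigma$, and let $T''$ collect the rest. Then
$\|T'\|_{[23]}\le\sigma$. The Gram matrix of position $2$ is
$\sum_s\sigma_s^2X_sX_s^\top\preceq\sigma^2I$, and likewise for the other positions.
So $T'$ and $T''$ inherit the four single-position bounds. Moreover,
\[
\sum_{\sigma_s>\sigma}\sigma_sX_sX_s^\top\preceq\sigma I,
\]
and the same holds with $X_s^\top X_s$ or $Y_sY_s^\top$ in place of $X_sX_s^\top$. For
matrices $E,F$ of unit Frobenius norm, Cauchy--Schwarz now gives
\begin{align*}
\sum T''_{ijkl}E_{ik}F_{jl}
&=\sum_{\sigma_s>\sigma}\sigma_s\langle E^\top Y_s,X_s^\top F\rangle\le\sigma,\\
\sum T''_{ijkl}E_{ij}F_{kl}
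&=\sum_{\sigma_s>\sigma}\sigma_s\langle E^\top Y_s,X_sF\rangle\le\sigma .
\end{align*}
So $\|T''\|_{[13]}\le\sigma$ and $\|T''\|_{[12]}\le\sigma$, and hence
$\|T'\|_{[12]}\le2\sigma$.

Define $B'_{lj}=\sum_{i,k}T'_{ijkl}u_ix_k$ and $B''_{li}=\sum_{j,k}T''_{ijkl}g_jx_k$.
The identity holds because $\E xx^\top=I$. For the norms we iterate the noncommutative
Khintchine inequality, as in \citet{HP93}. For $d_1\times d_2$ matrices $M_k$ it states
\citep[Section 4.1]{Tro15}
\[
\E\Big\|\sum_kx_kM_k\Big\|^2\le2(1+\ln(d_1+d_2))
\max\Big\{\Big\|\sum_kM_kM_k^\top\Big\|,\Big\|\sum_kM_k^\top M_k\Big\|\Big\}.
\]
Apply it to $B'$ with $u$ fixed. The two terms in the maximum are the squared norms of
a block row and a block column, and each of these is a Gaussian series in $u$. Applying
it again bounds $\E\|B'\|^2$ by $O(\ln^2d)$ times the largest of
$\|T'\|_{[4]}^2$, $\|T'\|_{[23]}^2$, $\|T'\|_{[12]}^2$ and $\|T'\|_{[2]}^2$. For $B''$
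the same steps give $\|T''\|_{[4]}^2$, $\|T''\|_{[13]}^2$, $\|T''\|_{[12]}^2$ and
$\|T''\|_{[1]}^2$. All eight are at most $4\sigma^2$.
\end{proof}

\begin{thm}\label{thm:spike}
Let $1\le\ell\le D/16$, and let $\cW$ be a space of functions on $\cU$ of dimension at
most $\ell D$. There is a random signed measure $\nu$, hidden from $\cW$, such that
every outcome has unit vectors $v,w$ with
\[
\|\nu\|_1=O(\sqrt\ell\ln^4d),\qquad v^\top K(\nu)w\ge D/8,\qquad
\|K(\nu)\|\le2D,\qquad v^\top K(|\nu|)v=O(d).
\]
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:scale} to the map $\mathcal L$ that takes inner products with
$\hat\phi$, for $\phi$ in a basis of $\cW$. View $P$ as a tensor $T$, so that
$T(u,g)=P(ug^\top)$. Then $\|T\|_{[12]}\le1$. The single-position Gram matrices are
partial traces of $P^2\preceq P$. So Lemma \ref{lem:split} applies with
$\sigma=2\sqrt\ell$. Let $\beta'=\|B'\|$ and $\beta''=\|B''\|$.

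For a matrix $R$ with $\|R\|\le1$, write $R\star z=Rz+(I-RR^\top)^{1/2}\xi$, where
$\xi$ is a fresh standard Gaussian vector each time. If $z$ is standard Gaussian and
independent of $R$, then so is $R\star z$. With the convention $0/0=0$, define
\begin{align*}
(x_0,y_0)&=(R_1\star u,\ R_2\star g),\\
(x_1,y_1)&=(R_1\star x,\ (R_2B'/\beta')\star g),\\
(x_2,y_2)&=(R_1\star x,\ (R_2B''/\beta'')\star u).
\end{align*}
Each pair consists of two independent standard Gaussian vectors. For the second pair,
this is seen by conditioning on $(u,x,x_1)$, and for the third by conditioning on
$(g,x,x_2)$. Set
\[
\nu=\E\big[\nu_{x_0,y_0}-\beta'\nu_{x_1,y_1}-\beta''\nu_{x_2,y_2}\,\big|\,u,g\big],
\qquad\Delta=(R_1\otimes R_2)(I-P)(u\otimes g).
\]
By Lemma \ref{lem:split},
$\E[x_0y_0^\top-\beta'x_1y_1^\top-\beta''x_2y_2^\top\mid u,g]=\Delta$. Hence
$K(\nu)=\mathcal S(\Delta)$.

Let $f:\cU\to[-1,1]$. Lemma \ref{lem:gadget}(a) and Cauchy--Schwarz give
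$\E|\nu(f)-\langle\hat f,\Delta\rangle|\le d^{-9}$. For $\phi\in\cW$ we have
$\langle\hat\phi,\Delta\rangle=0$. Also $\Delta$ is the image under a contraction of
$u\otimes g$, which has identity covariance. So
$\E|\langle\hat f,\Delta\rangle|\le\|f-\phi\|_\cU$, and
\begin{equation}\label{eq:small}
\E|\nu(f)|\le\dist(f,\cW)+d^{-9}.
\end{equation}

Let $v=(u/\|u\|,0)$ and $w=(0,g/\|g\|)$. Then $v$ is independent of $x_1$ and of $x_2$.
Lemma \ref{lem:gadget}(b,c) and Cauchy--Schwarz give
\[
\E\|\nu\|_1=O(\sqrt\ell\ln^4d),\qquad
\E\,v^\top K(|\nu|)v=O(d+\sqrt\ell\ln^4d)=O(d).
\]
Next, $\|K(\nu)\|\le\|\Delta\|_F\le\|u\|\|g\|$. So the ratio
$\theta=v^\top K(\nu)w/(\|u\|\|g\|)$ is at most $1$. Its mean is
\[
\E\theta=D^{-2}\tr\big((R_1\otimes R_2)(I-P)\big)\ge\frac9{16}-\frac\ell D\ge\frac12 ,
\]
so $\theta\ge1/4$ with probability at least $1/3$.

Also $D/2\le\|u\|\|g\|\le2D$ with probability $1-o(1)$. By Markov's inequality, all
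four claimed bounds hold together with probability at least $1/4$. Condition on this
event. That multiplies the right side of \eqref{eq:small} by at most $4$, so
\eqref{eq:hidden} holds.
\end{proof}

\subsection{Covariance and Ridge Regression}

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for $d\ge C$,
$n\ge d^C$, $\eps\le c$ and $\tau\ge1$.
\begin{itemize}
\item[(a)] If $1/\eps\ge C\ln^4d$, then every deterministic one-pass algorithm for
$\Cov(\eps)$ uses at least $c\,d\min\{d,\,1/(\eps^2\ln^8d)\}$ words.
\item[(b)] If $\tau/\eps\ge C\ln^4d$, then for some integer $\gamma\le n$, every
deterministic one-pass algorithm for $\Ridge(\tau,\eps)$ uses at least
$c\,d\min\{d,\,\tau^2/(\eps^2\ln^8d)\}$ words. This holds even under the stronger
promise $\|A\|_F^2\le\tau\gamma$.
\end{itemize}
\end{thm}

\begin{proof}
In (a), set $\tau=1$. Let $\ell=\min\{D/16,\ c_1^2\tau^2/(\eps^2\ln^8d)\}$ for a small
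constant $c_1$. Then $\ell\ge1$ when $C$ is large. If an algorithm uses less than the
stated space, then $m\le\ell D$ for small $c$. So Theorems \ref{thm:transfer} and
\ref{thm:spike} give two streams that end in the same state. Let $M\ge1$ be the bound
on $\|\nu\|_1$ in Theorem \ref{thm:spike}, so $M=O(c_1\tau/\eps)$. By
\eqref{eq:transfer}, $\tr(K_++K_-)\le dM+1$.

(a) One output must serve both streams. Hence
$D/8-1/d\le\|K_+-K_-\|\le\eps(dM+1)$, which is false for small $c_1$.

(b) Take $\gamma=\lceil\Lambda d\max\{1,2M/\tau\}\rceil$. This value does not depend on
the algorithm. Let $H_\pm=\Lambda K_\pm+(\gamma+1)I$, and let $x_-$ be $dw$ rounded to
an integer vector. Append the same $d$ insertions $(e_i,(H_-x_-)_i)$ to both streams.
Their labels are integers of magnitude $d^{O(1)}\Lambda\le n$. Both inputs now satisfy
$\|A\|_F^2\le2\Lambda dM\le\tau\gamma$. Their ridge solutions are $x_-$ and
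$x_+=H_+^{-1}H_-x_-$.

Put $z=\Lambda(K_+-K_-)x_-$, so that $x_--x_+=H_+^{-1}z$. Theorem \ref{thm:spike} and
\eqref{eq:transfer} give
\[
\langle v,z\rangle\ge\Lambda D\|x_-\|/10,\qquad\|z\|\le3\Lambda D\|x_-\|,\qquad
v^\top H_+v=O(\gamma).
\]
By Cauchy--Schwarz,
\[
\langle v,z\rangle^2\le(v^\top H_+v)(z^\top H_+^{-1}z)\le O(\gamma)\,\|z\|\,\|x_+-x_-\| .
\]
Therefore $\|x_+-x_-\|/\|x_-\|=\Omega(\Lambda d/\gamma)=\Omega(\min\{1,\eps/c_1\})$.
On the other hand, a common correct output forces
$\|x_+-x_-\|\le\eps(\|x_+\|+\|x_-\|)$, and so $\|x_+-x_-\|\le4\eps\|x_-\|$. This is a
contradiction for small $c_1$ and $c$.
\end{proof}

\paragraph{Interpretation of bounds.}
Theorem \ref{thm:main} matches the better of Theorem \ref{thm:one} and storing $K$, up
to the factor $\ln^8d$. When $\tau/\eps<C\ln^4d$, Theorem \ref{thm:one} uses
$O(d\ln^8d)$ words, while $\Omega(d)$ bits are needed to answer for a single row of
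$\cU$. Up to logarithms, then, deterministic one-pass ridge regression with deletions
has $o(d^2)$ space exactly when $\tau/\eps=o(\sqrt d)$. Without deletions, or with a
second pass, $\tau/\eps=o(d)$ is enough.

\section{\uppercase{Conclusion \& Discussion}}

No deterministic one-pass algorithm can support deletions with the space and accuracy
of Frequent Directions. The number of sketch rows must be squared, and up to logarithms
a linear sketch of the covariance matrix is then optimal among all algorithms. One more
pass restores the original trade-off.

\paragraph{Remaining questions.}
We did not optimize the factor $\ln^8d$ or the exponent in the stream length. Our upper
bounds concern space only. They use a fixed seed that is easy to sample, but we do not
give an explicit one. We also do not determine the optimal dependence on $\eps$ for
ridge regression with two or more passes, where Theorem \ref{thm:two} can be combined
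with the iterative refinement of \citet{Dic20}.

\appendix
\section{\uppercase{Bounds for Low-Rank Approximation}}

FD is also used to find a rank-$k$ orthogonal projection $\Pi$ with
$\|A-A\Pi\|_F^2\le(1+\eps)\tail_k$. Deletions have the same effect on this problem.

\begin{thm}\label{thm:pca}
With deletions, such a projection can be found deterministically with $O(dk/\eps)$
words in two passes, or with $O(dk/\eps^2)$ words in one pass. There are absolute
constants $c,C>0$ such that if $d\ge C$, $n\ge d^C$, $1\le k\le cd$ and
$\eps\le c/\ln^4d$, then every deterministic one-pass algorithm uses at least
$c\,d\min\{d,\,k/(\eps^2\ln^8d)\}$ words.
\end{thm}

\begin{proof}
For the upper bounds, project onto the top $k$ eigenvectors of $\hat K$. If $\Pi^*$ is
an optimal projection, the excess error is at most $\langle K-\hat K,\Pi^*-\Pi\rangle$.
This is at most $7k\tail_k/(\ell-k)$ in Theorem \ref{thm:two}, and at most
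$\sqrt{2k/\ell}\,\tail_k$ in Theorem \ref{thm:one}.

For the lower bound, let $\ell=\min\{D/2^{12},\ c_1^2k/(\eps^2\ln^8d)\}$ for a small
constant $c_1$, and let $r=4k$. Then $r\le\ell$ for small $c$, and an algorithm with
less than the stated space has $m\le\ell D$.

\emph{Many heavy directions.}
Repeat the proof of Theorem \ref{thm:spike} with Gaussian matrices
$U,G\in\R^{D\times r}$ in place of $u,g$. Use one positive term for each pair of
columns $(u_i,g_i)$, but still only two correction terms. In the first correction, $B'$
is the block row $[B'(u_1,x)\ \cdots\ B'(u_r,x)]$, applied to the stacked columns of
$G$. Define $B''$ in the same way. Then $\E\beta'^2+\E\beta''^2=O(r\ell\ln^2d)$, and
the same calculations give
\[
\E\|\nu\|_1=O(\sqrt{r\ell}\ln^4d),\qquad
\E|\nu(f)|\le\sqrt r\dist(f,\cW)+d^{-9}.
\]
Now $K(\nu)=\mathcal S(\Delta)$ with $\Delta=R_1UG^\top R_2-R_1P(UG^\top)R_2$.

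Each $R_i$ has at least $D/2$ eigenvalues that are at least $1/2$. The standard bound
on the least singular value of a tall Gaussian matrix therefore gives
$\sigma_r(R_1UG^\top R_2)\ge D/16$ with probability $1-o(1)$. With probability at least
$1/2$ we have $\|P(UG^\top)\|_F^2\le2r\ell D$, and then the second term of $\Delta$ has
$\sigma_{2k+1}\le2\sqrt{\ell D}\le D/32$. By Weyl's inequality,
$\sigma_{2k}(\Delta)\ge D/32$. Condition on this event and on
$\|\nu\|_1\le M=O(\sqrt{k\ell}\ln^4d)$. The resulting measure is hidden from $\cW$.

\emph{Forcing different answers.}
Apply Theorem \ref{thm:transfer}. Let $\bar K=(K_++K_-)/2$ and $X=(K_+-K_-)/2$. Then
$\tr\bar K\le dM$. The matrix $X$ has at least $2k$ eigenvalues above $D/65$, and at
least $2k$ below $-D/65$.

Let $\Pi_1$ project onto the top $\lfloor k/2\rfloor$ eigenvectors of $\bar K$. Its
other eigenvalues are at most $t=\tr\bar K/(\lfloor k/2\rfloor+1)$. By interlacing,
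there are projections $\Pi_+,\Pi_-$ of rank $\lceil k/2\rceil$, orthogonal to each
other and to $\Pi_1$, with $\pm\tr(\Pi_\pm X)\ge kD/130$. Let $\Pi_2=\Pi_++\Pi_-$ and
$\Pi_3=I-\Pi_1-\Pi_2$. Define
\[
K_0=3\Pi_1\bar K\Pi_1+3t(\Pi_1+\Pi_2)+3\Pi_3\bar K\Pi_3
\succeq3\sum_{i=1}^3\Pi_i\bar K\Pi_i\succeq\bar K .
\]
Append to both streams the $d$ rows of $\sqrt\Lambda(K_0-\bar K)^{1/2}$, rounded to
integers. After division by $\Lambda$, the final covariance matrices are $K_0\pm X$, up
to an error of $o(1)$ in nuclear norm.

Both $\Pi_1+\Pi_+$ and $\Pi_1+\Pi_-$ are optimal rank-$k$ projections for $K_0$. Their
error is $t_0=3t\lceil k/2\rceil+3\tr(\Pi_3\bar K)\le6dM$. Averaged over the two
streams, any single output has error at least $t_0-o(1)$. Using $\Pi_1+\Pi_\pm$ for
$K_0\pm X$ shows that the optimal errors average at most $t_0-kD/130+o(1)$. Hence
$\eps=\Omega(k/M)=\Omega(\eps/c_1)$, a contradiction for small $c_1$.
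\end{proof}

\end{document}
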